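\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The size of reusable exterior models for non-symmetric\\
eigenvalue problems from families of coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

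\begin{document}
\maketitle

\begin{abstract}
A fixed exterior system is coupled through an interface of dimension $r$ to an
interior system that varies freely. We ask how small a linear model can replace
the exterior system if, for every interior system, the eigenvalues in a given disc
are to be reproduced with backward error $\eps$ in the interface conditions.
Eigenvalues common to all interior systems are listed separately. The systems may
be non-normal, and they may depend on the eigenvalue in any holomorphic way. It is
shown that the answer is governed by the mean number of exterior eigenvalues under
a random interface condition. The least order is at most this number for a larger
disc plus $O(r\log(2/\eps))$, and for $\eps\le1/2$ at least this number for a
smaller disc minus $O(r\eps^2)$. The constants depend only on the ratio of the
radii. A randomised form of condensed pole interpolation attains a comparable order
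from one eigenvalue problem and a set of linear systems. For passive exterior
systems and discs centred on the real axis, passivity can be retained with the same
leading term.
\end{abstract}

\section{Introduction}

In many design tasks, a small part of a vibrating system is modified over and over
while its large surroundings stay as they are. One would then like to condense the
surroundings (the \emph{exterior system}) once, and to attach the result to each
version of the modified part (the \emph{interior system}). Realistic surroundings
have absorbing walls, radiating boundaries, mean flow, or frequency dependent
materials. Their eigenvalue problems are not symmetric, and often not linear in the
eigenvalue.

Such a family of problems can be written as
\begin{equation}\label{eq:problem}
T(z)x:=\begin{bmatrix}T_{11}(z)&Y(z)C\\ BZ(z)&T_{22}(z)\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}=0,\qquad x_1\in\C^{n_1},\ x_2\in\C^{n_2}.
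\end{equation}
The exterior system consists of the holomorphic function $T_{22}$, with
$\det T_{22}\not\equiv0$, and the matrices $B\in\C^{n_2\times r}$,
$C\in\C^{p\times n_2}$. The interior system consists of the holomorphic functions
$T_{11},Y,Z$, which are arbitrary, as is $n_1$. Each choice of them gives a
\emph{version} of Eq.~\eqref{eq:problem}.

The case $T(z)=A-zM$ with $A,M$ symmetric and positive definite was treated by
Hannukainen, Malinen, and Ojalammi \cite{HMO}. Their \emph{condensed pole
interpolation} (CPI) method removes the $K$ lowest poles of $T_{22}^{-1}$ by a
spectral projection and interpolates the remainder at $N$ points. This leaves at
most $K+rN$ exterior unknowns, and the error decays exponentially in $N$. The
analysis needs the orthogonality of the exterior eigenvectors, and without symmetry
the count itself is false. There are exterior systems with $r=1$ that have no
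eigenvalues at all and still require arbitrarily large models; see
Section~\ref{sec:sharp}.

In this article, we identify the quantity that takes the place of $K$ in general.
Close the exterior system with a uniformly distributed random interface condition.
Let $\nu(\rho)$ be the expected number of resulting eigenvalues in $|z|\le\rho$,
not counting those shared by all versions. Let $m(\eps)$ be the least order of a
model that reproduces the remaining eigenvalues in the unit disc, for all versions,
with backward error $\eps$ at the interface. Our main result,
Theorem~\ref{thm:main}, implies that
\begin{equation}\label{eq:intro}
\nu(1/\gamma)-c_\gamma r\eps^2\ \le\ m(\eps)\ \le\
\nu(\gamma)+r\,\frac{\log(1/\eps)}{\log\gamma}+c_\gamma r
\qquad(0<\eps\le1/2)
\end{equation}
whenever $T_{22}$ is holomorphic near $|z|\le\gamma$ with $\gamma>1$. The explicit
constant $c_\gamma$ depends on $\gamma$ alone. No resolvent norm, eigenvector
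condition number, spectral gap, or matrix dimension other than $r$ enters, and the
coefficient of the logarithm cannot be improved. The theorem also gives
$m(\eps)\le c_\gamma\nu(\gamma)\eps^{-2}$, where even $r$ is absent.

Three further results concern the construction of models. First, CPI works for every
exterior system if the poles to be removed are taken from one \emph{random} version
of Eq.~\eqref{eq:problem} (Theorem~\ref{thm:cpi}). Second, a subsequent singular
value decomposition (SVD) gives a model whose error on the unit disc is controlled
by that of the best model of the same order on a larger disc
(Theorem~\ref{thm:svd}). Third, for a disc centred on the real axis, a passive
exterior system has a passive model of order at most
$\nu(\gamma)+O(r\log(2r/\eps))$ (Theorem~\ref{thm:passive}).

Substructuring goes back to component mode synthesis \cite{CB}. Its a priori
analysis \cite{Bourquin}, its multi-level form \cite{BL}, and the distributed form
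of CPI \cite{HMO2} concern self-adjoint problems. The closest non-Hermitian method
known to us is due to Kalantzis, Xi, and Horesh \cite{KXH}, who deflate
eigenvectors of a diagonalisable block and expand the rest of its resolvent. Their
remainder is a sum over the undeflated spectral projections, which may have
arbitrarily large norms. Rational approximation of nonlinear eigenvalue problems is
surveyed in \cite{GT}. For scalar functions, rates of rational approximation have
been related to the Nevanlinna characteristic in \cite{Freund}.

Several of our tools come from systems theory. A system is regarded as a curve of
subspaces as in \cite{MH}, and errors are measured in the pointwise gap of
\cite{QD}. The singular values in Section~\ref{sec:bounds} are those of balancing
by normalised coprime factors \cite{Meyer}, and they are known to bound
approximation errors in gap metrics \cite{GS,Vinnicombe}. Passivity preserving
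bounds of a similar kind are given in \cite{GO}. These bounds take the singular
values as given, and they do not say how many of them are significant. The new
ingredients here are the interpretation of their square sum as an eigenvalue count
and a pointwise \emph{relative} truncation estimate, which together yield
Eq.~\eqref{eq:intro}. The idea of taming a non-normal resolvent by randomness is
taken from \cite{Davies,BGKS}. We randomise only the interface condition, and the
exterior system itself is not perturbed.

Section~\ref{sec:background} fixes the notions of model and error. The randomised
CPI method is described in Section~\ref{sec:cpi}, and the main result is proved in
Section~\ref{sec:bounds}. Dimension reduction and passivity are treated in
Sections~\ref{sec:svd} and~\ref{sec:passive}. In Section~\ref{sec:examples}, the
count $\nu$ is estimated for model problems and the sharpness of the bounds is
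examined.

\section{Background}\label{sec:background}

Write $\D_\rho:=\{|z|\le\rho\}$; any other disc is reduced to this form by an affine
change of $z$. All data are assumed holomorphic in a connected neighbourhood of the
compact set under consideration. Norms are Euclidean, and $\|\cdot\|_F$ is the
Frobenius norm. By adding zero rows to $C$, we may assume $p\ge r$.

The mean of a function $h$ over $|z|=\rho$ is denoted by $\avg h_\rho$. If $h$ is
subharmonic and $n(\rho)$ is the mass of $\frac1{2\pi}\nabla^2h$ on $\D_\rho$, then
Jensen's formula gives
\begin{equation}\label{eq:jensen}
n(\rho)\log\frac{\rho'}{\rho}\le\avg h_{\rho'}-\avg h_{\rho}
\le n(\rho')\log\frac{\rho'}{\rho}\qquad(0<\rho<\rho').
\end{equation}

\subsection{The interface curve}

The two systems communicate through $u:=Zx_1$ and $f:=Cx_2$. The second row of
Eq.~\eqref{eq:problem} gives $f=S(z)u$, where
\[
S(z):=-CT_{22}(z)^{-1}B.
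\]
A \emph{frame} is a holomorphic $(r+p)\times r$ matrix function
$F=\left[\begin{smallmatrix}F_u\\F_f\end{smallmatrix}\right]$ of rank $r$ at every
point, and a \emph{curve} is a map $z\mapsto\range F(z)$. Two frames of one curve
differ by an invertible holomorphic right factor.

The graph of $S$ extends over the poles to a curve $\G$, the \emph{interface
curve}. Indeed, start from
$F=\det T_{22}\left[\begin{smallmatrix}I\\S\end{smallmatrix}\right]$. If $F(z_0)$
has a kernel, make one column vanish at $z_0$ by a constant change of basis, and
divide it by $z-z_0$. Each such step removes a zero of $\det F_u$, so a frame with
$S=F_fF_u^{-1}$ is reached after finitely many steps.

Given an interior system and any curve $\G$ with frame $F$, consider the condensed
problem
\begin{equation}\label{eq:condensed}
\mathcal M_F(z)\begin{bmatrix}x_1\\v\end{bmatrix}=0\quad\text{where}\quad
\mathcal M_F:=\begin{bmatrix}T_{11}&YF_f\\-Z&F_u\end{bmatrix}.
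\end{equation}
Its eigenvalues, the zeros of $\det\mathcal M_F$, form the set $\spec(\G)$. For the
interface curve, taking Schur complements gives
\begin{equation}\label{eq:det}
\det T=\chi\det\mathcal M_F\quad\text{where}\quad\chi:=\det T_{22}/\det F_u.
\end{equation}
If $n_1=r$ and $Z=I$, then $\det\mathcal M_F=\det([\,T_{11}\ Y\,]F)$. The choice
$[\,T_{11}\ Y\,]=F(z_0)^*$ shows that $\chi$ has no pole at any $z_0$. Hence the
zeros of $\chi$ are exactly the eigenvalues shared by all versions. We call them
\emph{fixed}. They need to be computed only once, and the remaining eigenvalues,
with multiplicities, are those of Eq.~\eqref{eq:condensed}.

\subsection{Reduced models}

A \emph{model of order at most $m$} is a curve $\hat\G$ on $\C$ that has a
polynomial frame $\hat F$ whose column degrees satisfy $m_1+\dots+m_r\le m$. Insert
$\hat F$ in Eq.~\eqref{eq:condensed}, and introduce $z^kv_i$, $1\le k\le m_i$, as
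new unknowns. The result is a problem of size at most $n_1+r+m$ whose exterior part
is linear in $z$.

We use the following standard facts \cite[Ch.~6]{Kailath}, \cite{Forney}. The
\emph{degree} of a pole of a meromorphic matrix function is its highest order in
any minor, and it depends only on the principal part. For $N_1N_2^{-1}$ with
holomorphic $N_1,N_2$, it is at most the order of the zero of $\det N_2$. The
McMillan degree of a rational matrix function is the sum of the degrees of its
poles, including infinity. It is subadditive, and for
$\mathsf D+z\mathsf C(I-z\mathsf A)^{-1}\mathsf B$ it is at most the size of
$\mathsf A$. Finally, a minimal polynomial basis gives the following:

\begin{lemma}\label{lem:forney}
Let $R$ be a rational $(r+p)\times r$ matrix function of McMillan degree at most
$m$ that has rank $r$ at some point. Then there is a model $\hat\G$ of order at
most $m$ such that $\range R(z)\subset\hat\G(z)$ whenever $z$ is not a pole.
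\end{lemma}

\noindent In particular, the interface curve of any regular linear pencil of size
$m$ is a model of order at most $m$. Our lower bounds therefore apply to such
pencils, however they are obtained.

\subsection{Estimate for the backward error}

For subspaces of equal dimension with orthogonal projections $P$ and $\hat P$, the
gap is
\[
\gap(\G(z),\hat\G(z)):=\|P-\hat P\|=\max_{w\in\G(z),\ \|w\|=1}\dist(w,\hat\G(z)).
\]
The \emph{error} of $\hat\G$ on a compact set $\Sigma$ is the maximum of the gap
over $\Sigma$, denoted by $\gap_\Sigma(\G,\hat\G)$. Given an interior system, let
\[
\spec_\eps(\G):=\bigcup_{\|\Delta\|\le\eps}\spec((I+\Delta)\G).
\]
These are the eigenvalues that can occur when the vector $(u,f)$ is transmitted
across the interface with relative error $\eps$. The gap is precisely the worst
backward error of this kind in the family:

\begin{proposition}\label{prop:backward}
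Let $\G,\hat\G$ be curves near $\Sigma$ and $0\le\eps<1$. Then
$\gap_\Sigma(\G,\hat\G)\le\eps$ if and only if
$\spec(\hat\G)\cap\Sigma\subset\spec_\eps(\G)$ for every interior system. In this
case, the two condensed problems have equally many eigenvalues, with
multiplicities, in any closed disc $D\subset\Sigma$ whose boundary avoids
$\spec_\eps(\G)$.
\end{proposition}

\noindent Since the gap is symmetric, $\G$ and $\hat\G$ may be interchanged. Thus a
small gap excludes both spurious and missing eigenvalues, in the backward sense.

\begin{proof}
Let the gap be at most $\eps$, and put $\Delta(z):=\hat P(z)-P(z)$. Then
$(I+\Delta)F=\hat PF=\hat FV$ with $V$ continuous and invertible on $\Sigma$. This
gives the inclusion. The functions $\det\mathcal M_{(I+t\Delta)F}$, $0\le t\le1$,
do not vanish on $\partial D$, and $\det V$ has winding number zero there. The
argument principle gives the equality of the counts.

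Conversely, let a unit vector $v\in\hat\G(z_0)$, $z_0\in\Sigma$, satisfy
$\|(I-P)v\|>\eps$. The space $L:=\C v\oplus(\G(z_0)^\perp\cap v^\perp)$ has
dimension $p$. Each nonzero $w=\alpha v+y\in L$ satisfies
\[
\|(I-P)w\|^2=|\alpha|^2\|(I-P)v\|^2+\|y\|^2>\eps^2\|w\|^2.
\]
If $\|\Delta\|\le\eps$, the sine of the angle between $w'$ and $(I+\Delta)w'$ is at
most $\eps$. Hence $L\cap(I+\Delta)\G(z_0)=\{0\}$. The constant interior system
with $Z=I$ and $\ker[\,T_{11}\ Y\,]=L$ thus has
$z_0\in\spec(\hat\G)\setminus\spec_\eps(\G)$.
\end{proof}

From now on, $\G$ is the interface curve and $F$ is a frame of it. Define
\begin{align*}
e_m(\rho)&:=\inf\{\gap_{\D_\rho}(\G,\hat\G):\hat\G\text{ has order at most }m\},\\
m(\eps)&:=\min\{m:\gap_{\D_1}(\G,\hat\G)\le\eps
\text{ for some $\hat\G$ of order at most $m$}\}.
\end{align*}

\section{Randomised condensed pole interpolation method}\label{sec:cpi}

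\subsection{A random version of the problem}

Let $U$ be a Haar distributed unitary matrix of size $r+p$. Denote its first $r$
rows by $U_1=[\,U_{11}\ U_{12}\,]$ and the others by $U_2=[\,U_{21}\ U_{22}\,]$.
The \emph{random version} of Eq.~\eqref{eq:problem} is
\begin{equation}\label{eq:TU}
T_U(z):=\begin{bmatrix}U_{11}&U_{12}C\\B&T_{22}(z)\end{bmatrix},
\quad\text{so that}\quad\det T_U=\chi\det(U_1F).
\end{equation}
The \emph{mean eigenvalue count} $\nu(\Omega)$ of a Borel set $\Omega$ is the
expected number of zeros of $\det(U_1F)$ in $\Omega$. We write
$\nu(\rho):=\nu(\D_\rho)$. The rotated curve $U\G$ is the graph of
\begin{equation}\label{eq:X}
X(z):=U_2F(U_1F)^{-1}=[\,U_{21}\ \ U_{22}C\,]\;T_U(z)^{-1}
\begin{bmatrix}I\\0\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:random}
For every $z$ we have $\E\|X(z)\|\le2\sqrt{rp}$. Moreover,
\begin{equation}\label{eq:nu}
\nu(\Omega)=\frac1{2\pi}\int_\Omega\nabla^2g\,dA\quad\text{where}\quad
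g:=\tfrac12\log\det F^*F.
\end{equation}
\end{lemma}

\noindent Eq.~\eqref{eq:nu} is a classical formula of Crofton type; cf.\
\cite{EK}. It identifies $\nu$ with the Fubini--Study area of the interface curve.

\begin{proof}
Let $Q:=F(F^*F)^{-1/2}$. For each $z$, the matrix $U_1Q$ is distributed as an
$r\times r$ corner of $U$. Its squared singular values $s_i\in[0,1]$ have joint
density proportional to $\prod_{i<j}(s_i-s_j)^2\prod_i(1-s_i)^{p-r}$; see
\cite[Ch.~3]{Forrester}. The substitution $s_i=t+(1-t)s_i'$ gives
$\mathbb P(\min s_i>t)=(1-t)^{rp}\ge1-rpt$. Since $\|X\|\le\|(U_1Q)^{-1}\|$,
\[
\E\|X\|\le\int_0^\infty\min(1,rp\,y^{-2})\,dy=2\sqrt{rp}.
\]
By the same tail bound, $\log|\det U_1Q|$ is integrable, and its distribution does
not depend on $z$. Hence $\E\log|\det U_1F|=g+\text{const}$. The zeros of
$\det U_1F$ are counted by $\frac1{2\pi}\nabla^2\log|\det U_1F|$. Integration
against a test function and Fubini's theorem give Eq.~\eqref{eq:nu}.
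\end{proof}

\begin{remark}
The count depends only weakly on the norm chosen at the interface. If $F$ is
multiplied from the left by a matrix of condition number $\kappa$, the change of
$g$ stays in an interval of length $r\log\kappa$. By Eq.~\eqref{eq:jensen}, the new
count of $\D_1$ is at most $\nu(\gamma)+r\log\kappa/\log\gamma$.
\end{remark}

\subsection{Error estimate based on pole removal and interpolation}

Let the compact set $\Sigma$ lie in a domain $\Omega$ bounded by a smooth Jordan
curve of length $|\partial\Omega|$. Choose distinct points
$\xi_1,\dots,\xi_N\in\Sigma$, with Lagrange polynomials $\ell_i$ and nodal
polynomial $\omega(z):=\prod_i(z-\xi_i)$. Let $X_{\rm p}$ be the sum of the
principal parts of $X$ at its poles in $\Omega$, and define
\begin{equation}\label{eq:Xhat}
\hat X(z):=X_{\rm p}(z)+\sum_{i=1}^N\ell_i(z)\,(X-X_{\rm p})(\xi_i).
\end{equation}

\begin{theorem}\label{thm:cpi}
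Let the exterior system be holomorphic near $\overline\Omega$. Almost surely,
$U^*\left[\begin{smallmatrix}I\\\hat X\end{smallmatrix}\right]$ defines a model
$\hat\G$ of order at most $K+r(N-1)$, where $\E K=\nu(\Omega)$. Its error satisfies
\[
\E\gap_\Sigma(\G,\hat\G)\le
\frac{\sqrt{rp}\;|\partial\Omega|}{\pi\dist(\Sigma,\partial\Omega)}\cdot
\frac{\max_\Sigma|\omega|}{\min_{\partial\Omega}|\omega|}.
\]
\end{theorem}

\noindent For $\Sigma=\D_1$, $\overline\Omega=\D_\gamma$, and the $N$th roots of
unity, the bound is $4\gamma\sqrt{rp}/((\gamma-1)(\gamma^N-1))$. For an interval
with Chebyshev points and a Bernstein ellipse of parameter $\varrho$, the last
factor is at most $2/(\varrho^N-\varrho^{-N})$.

\begin{proof}
By Eq.~\eqref{eq:nu}, $X$ almost surely has no poles on $\partial\Omega$. Let $K$
be the number of zeros of $\det U_1F$ in $\Omega$. The McMillan degree of
$X_{\rm p}$ is at most $K$, and that of the polynomial in Eq.~\eqref{eq:Xhat} is at
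most $r(N-1)$. Lemma~\ref{lem:forney} gives the order.

In $\Omega$, the function $X-X_{\rm p}$ is the Cauchy integral of $X$ over
$\partial\Omega$. Interpolation of the Cauchy kernel yields
\[
X(z)-\hat X(z)=\frac1{2\pi i}\oint_{\partial\Omega}
\frac{\omega(z)}{\omega(\zeta)}\,\frac{X(\zeta)}{\zeta-z}\,d\zeta.
\]
Away from the poles, the gap between the graphs of $X$ and $\hat X$ is at most
$\|X-\hat X\|$, and the resulting bound extends to the poles by continuity. Taking
expectations and using Lemma~\ref{lem:random} completes the proof.
\end{proof}

\subsection{Outline of the method}

With the points $\xi_i$ chosen away from the fixed eigenvalues, the precomputation
is as follows:
\begin{enumerate}
\item Draw $U$, and solve the eigenvalue problem of $T_U$ in $\Omega$.
\item Form $X_{\rm p}$ using Eq.~\eqref{eq:X}. A simple eigenvalue $\mu$ with right
and left eigenvectors $v,y$ contributes $vy^*/((z-\mu)\,y^*T_U'(\mu)v)$ to
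$T_U^{-1}$.
\item Obtain $X(\xi_i)$ by solving $r$ linear systems with each matrix
$T_U(\xi_i)$.
\item Form $\hat X$ by Eq.~\eqref{eq:Xhat}, and use the resulting model in
Eq.~\eqref{eq:condensed} for every version.
\end{enumerate}

\section{Bounds for the least order}\label{sec:bounds}

We now compare $m(\eps)$ with $\nu$ from both sides, and remove the factor
$\sqrt{rp}$. The link between the two quantities is a sequence of singular values
attached to each disc $\D_\rho$. After the substitution $z\mapsto\rho z$, it
suffices to define them, and to prove the next three lemmas, for $\rho=1$.

On the unit circle, $F^*F$ is positive definite and real analytic. By spectral
factorisation \cite{CG}, it equals $O^*O$ with $O^{\pm1}$ holomorphic in the open
disc and continuous up to the circle. By reflection, $O^{\pm1}$ are holomorphic
near $\D_1$. Thus
\[
\Theta(z):=F(z)O(z)^{-1}=\sum_{k\ge0}\Theta_kz^k
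\]
is a frame of $\G$ with $\Theta^*\Theta=I$ on the circle. Let $H^2$ be the vector
valued Hardy space, $H^2_-$ its orthogonal complement in $L^2$, and $\Pi_+$ the
orthogonal projection onto $H^2$. The Hankel operator
\[
H:H^2_-(\C^r)\to H^2(\C^{r+p}),\qquad Hk:=\Pi_+(\Theta k),
\]
is a compact contraction with block matrix $[\Theta_{i+j+1}]_{i,j\ge0}$. Denote its
singular values by $1\ge\sigma_1(\rho)\ge\sigma_2(\rho)\ge\cdots$. Let
$\mathcal W_K$ be the span of the first $K$ left singular vectors, or the range of
$H$ if its rank is less than $K$.

\begin{lemma}\label{lem:area}
$\sum_j\sigma_j(\rho)^2=\nu(\rho)$.
\end{lemma}

\noindent A Euclidean relative of this identity is Hanzon's formula for the area of
a Nyquist diagram \cite{Hanzon}.

\begin{proof}
Use Eq.~\eqref{eq:nu} with the frame $\Theta$. Since $\Theta^*\Theta=I$ on the
circle, $\log\det\Theta^*\Theta$ and $\tr\Theta^*\Theta$ have the same normal
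derivative there. By Green's formula,
\[
\nu(1)=\frac12\,\frac{d}{dt}\avg{\tr\Theta^*\Theta}_t\Big|_{t=1}
=\sum_kk\|\Theta_k\|_F^2=\sum_{i,j\ge0}\|\Theta_{i+j+1}\|_F^2.\qedhere
\]
\end{proof}

The next lemma is a version of the lower bounds in \cite{GS,Vinnicombe}. A proof is
included for the present setting.

\begin{lemma}\label{lem:lower}
$\sigma_{m+1}(\rho)\le e_m(\rho)$ for all $m\ge0$.
\end{lemma}

\begin{proof}
Let $\hat F$ be a polynomial frame with column degrees $m_i$, $\sum m_i\le m$,
whose curve has error $\delta$ on $\D_1$. We may assume $\delta<1$ and
$\sigma_{m+1}>0$. The range of $H$ is orthogonal to $\Theta H^2$, because
$(Hk,\Theta h)=(k,h)=0$. Hence $\Theta^*\phi=H^*\phi\in H^2_-$ for
$\phi\in\mathcal W_{m+1}$. For $\psi=\Theta h+\phi$ in
$\mathcal V:=\Theta H^2\oplus\mathcal W_{m+1}$ we obtain, in $L^2$ norms,
\begin{equation}\label{eq:Ppsi}
\|P\psi\|^2=\|\Theta^*\psi\|^2=\|h\|^2+\|H^*\phi\|^2\ge\sigma_{m+1}^2\|\psi\|^2.
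\end{equation}

As $\delta<1$, the continuous function $\hat F^*\Theta$ is invertible on all of
$\D_1$, so its determinant has winding number zero on the circle. By the
Gohberg--Krein index theorem \cite{BS}, the Toeplitz operator
$h\mapsto\Pi_+(\hat F^*\Theta h)$ is Fredholm of index zero. Consider
\[
\mathcal V\to\bigoplus_{i=1}^rz^{-m_i}H^2,\qquad\psi\mapsto\hat F^*\psi.
\]
Up to a perturbation of finite rank, this is the Toeplitz operator with $m+1$
dimensions added to the domain and at most $m$ to the target. Its index is positive,
so some nonzero $\psi\in\mathcal V$ satisfies $\hat P\psi=0$. Then
$\|P\psi\|=\|(P-\hat P)\psi\|\le\delta\|\psi\|$, and Eq.~\eqref{eq:Ppsi} gives
$\sigma_{m+1}\le\delta$.
\end{proof}

For an estimate in the other direction, approximating $\Theta$ in norm is not
enough. The matrix $\Theta(z)$ may be arbitrarily close to rank deficiency inside
the disc, and then a small perturbation changes its range completely. The error has
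to be small relative to each vector $\Theta(z)v$. Write $\tau(s):=s/\sqrt{1-s^2}$.

\begin{lemma}\label{lem:trunc}
Let $K,N\ge0$ be integers with $\sigma_{K+1}(\rho)<1$. There is a model $\hat\G$ of
order at most $K+rN$ such that, for every $\gamma>1$,
\[
\gap_{\D_{\rho/\gamma}}(\G,\hat\G)\le
\frac{\gamma^{-N}}{\sqrt{\gamma^2-1}}\;\tau(\sigma_{K+1}(\rho)).
\]
\end{lemma}

\begin{proof}
On $H^2(\C^{r+p})$, let $\mathsf A$ be the backward shift and
$\mathsf C\phi:=\phi(0)$. Then
\begin{equation}\label{eq:iso}
\|\mathsf A\phi\|^2+\|\mathsf C\phi\|^2=\|\phi\|^2.
\end{equation}
Put $\mathsf Bv:=\mathsf A(\Theta v)$ for $v\in\C^r$. Let $\Pi$ be the orthogonal
projection onto $\mathsf A^N\mathcal W_K+\sum_{j<N}\range(\mathsf A^j\mathsf B)$,
a space of dimension at most $K+rN$, and define
\begin{equation}\label{eq:Thetahat}
\hat\Theta(z):=\Theta_0+z\mathsf C(I-z\Pi\mathsf A\Pi)^{-1}\Pi\mathsf B.
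\end{equation}
Since $\hat\Theta(0)=\Theta_0$ has rank $r$, Lemma~\ref{lem:forney} gives a model
$\hat\G$ of order at most $K+rN$.

Fix $|z|<1$ and $v\in\C^r$. Let $w:=\Theta(z)v$ and
$k(\zeta):=v/(\zeta-z)\in H^2_-$. In the decomposition
\[
\Theta(\zeta)k(\zeta)=\frac{\Theta(\zeta)-\Theta(z)}{\zeta-z}\,v+\frac{w}{\zeta-z},
\]
the first term is in $H^2$ and the second in $H^2_-$. So the first term is $y:=Hk$,
and
\[
\|k\|^2-\|Hk\|^2=\frac{\|w\|^2}{1-|z|^2}.
\]
Let $k_j$ be the coefficients of $k$ along the right singular vectors of $H$, and
abbreviate $\tau=\tau(\sigma_{K+1})$. Then
\begin{equation}\label{eq:relative}
\dist(y,\mathcal W_K)^2=\sum_{j>K}\sigma_j^2|k_j|^2
\le\tau^2\sum_j(1-\sigma_j^2)|k_j|^2\le\frac{\tau^2\|w\|^2}{1-|z|^2}.
\end{equation}

Comparison of Taylor coefficients gives $y=\mathsf Bv+z\mathsf Ay$ and
$w=\Theta_0v+z\mathsf Cy$. Iterating the first identity, we get
$y=\sum_{j<N}z^j\mathsf A^j\mathsf Bv+z^N\mathsf A^Ny$, and therefore
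\begin{equation}\label{eq:krylov}
\|(I-\Pi)y\|\le|z|^N\dist(y,\mathcal W_K).
\end{equation}
Let $\hat y:=(I-z\Pi\mathsf A\Pi)^{-1}\Pi\mathsf Bv$, so that
$\hat y=\Pi(\mathsf Bv+z\mathsf A\hat y)$. The difference $e:=y-\hat y$ is the
orthogonal sum $e=z\Pi\mathsf Ae+(I-\Pi)y$. By Eq.~\eqref{eq:iso},
\[
\|\mathsf Ce\|^2=\|e\|^2-\|\mathsf Ae\|^2\le\|(I-\Pi)y\|^2.
\]
Since $w-\hat\Theta(z)v=z\mathsf Ce$, Eqs.~\eqref{eq:relative}
and~\eqref{eq:krylov} yield
\[
\dist(w,\hat\G(z))\le\frac{|z|^{N+1}}{\sqrt{1-|z|^2}}\,\tau\,\|w\|
\quad\text{for all }w\in\G(z).
\]
The claim follows for $|z|\le1/\gamma$.
\end{proof}

Together, Lemmas~\ref{lem:area}, \ref{lem:lower}, and~\ref{lem:trunc} give the main
result:

\begin{theorem}\label{thm:main}
Let $\gamma>1$, and let $T_{22}$ be holomorphic near $\D_\gamma$ with
$\det T_{22}\not\equiv0$. Let $0<\eps<1$ and $a:=(\gamma^2-1)\eps^2$. Then
\begin{align}
m(\eps)&\le\nu(\gamma)+r+r\,\frac{\log(1+1/a)}{2\log\gamma},\label{eq:up1}\\
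m(\eps)&\le(1+1/a)\,\nu(\gamma),\label{eq:up2}\\
m(\eps)&\ge\nu(1/\gamma)-\frac{\gamma^2}{(\gamma^2-1)^2}\,
\frac{r\eps^2}{1-\eps^2}.\label{eq:low}
\end{align}
\end{theorem}

\noindent The bounds meet in the high frequency regime. Consider a sequence of
exterior systems and tolerances $\eps\le1/2$ with $r\log(1/\eps)=o(\nu(1))$.
Suppose that $\nu(\rho)/\nu(1)$ converges, for $\rho$ near $1$, to a function that
is continuous at $1$. Letting $\gamma\downarrow1$ after passing to the limit gives
$m(\eps)/\nu(1)\to1$.

\begin{proof}
Write $\sigma_j=\sigma_j(\gamma)$ and $m=m(\eps)$. Since $\sigma_j\to0$, the number
$m$ is finite by Lemma~\ref{lem:trunc}. For the upper bounds, assume $m\ge1$. Let
$N\ge0$ satisfy $m-rN\ge1$. If $\sigma_{m-rN}<1$, then Lemma~\ref{lem:trunc} with
$\rho=\gamma$ and $K=m-rN-1$ gives a model of order at most $m-1$. Its error on
$\D_1$ exceeds $\eps$, so $\tau(\sigma_{m-rN})^2>a\gamma^{2N}$. In all cases,
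\begin{equation}\label{eq:plunge}
1-\sigma_{m-rN}^2\le\frac1{1+a\gamma^{2N}}.
\end{equation}
Divide the indices $m,m-1,\dots,1$ into consecutive groups of at most $r$. By
Lemma~\ref{lem:area} and the monotonicity of $\sigma_j$,
\[
m-\nu(\gamma)\le\sum_{j=1}^m(1-\sigma_j^2)
\le r\sum_{N\ge0}\frac1{1+a\gamma^{2N}}
\le r+r\int_0^\infty\frac{dx}{1+a\gamma^{2x}},
\]
which is Eq.~\eqref{eq:up1}. The case $N=0$ of Eq.~\eqref{eq:plunge} gives
$\nu(\gamma)\ge m\sigma_m^2\ge ma/(1+a)$, which is Eq.~\eqref{eq:up2}.

For the lower bound, Lemma~\ref{lem:lower} gives $\sigma_{m+1}(1)\le\eps$. Apply
Lemma~\ref{lem:trunc} with $\rho=1$ and $K=m$, and then Lemma~\ref{lem:lower} with
$\rho=1/\gamma$:
\[
\sigma_{m+rN+1}(1/\gamma)\le e_{m+rN}(1/\gamma)
\le\frac{\gamma^{-N}\tau(\eps)}{\sqrt{\gamma^2-1}}\qquad(N\ge0).
\]
Lemma~\ref{lem:area} now yields
$\nu(1/\gamma)\le m+r\tau(\eps)^2(\gamma^2-1)^{-1}\sum_{N\ge0}\gamma^{-2N}$, which
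is Eq.~\eqref{eq:low}.
\end{proof}

\begin{remark}
The constants do not involve $p$, so eigenvectors can be included by taking $C=I$,
with $\nu$ and $m(\eps)$ computed for this choice. If $z$ is not a fixed
eigenvalue, then $[\,B\ \ T_{22}(z)\,]$ has full row rank, and by continuity its
kernel is $\G(z)$. The coefficients of a polynomial frame of order $m$ span at most
$m+r$ dimensions. Hence a single subspace $V_2\subset\C^{n_2}$ of dimension at most
$m(\eps)+r$ satisfies $\dist(x_2,V_2)\le\eps\|(Zx_1,x_2)\|$ for all eigenvectors of
all versions whose eigenvalues lie in $\D_1$ and are not fixed.
\end{remark}

\section{Dimension reduction}\label{sec:svd}

The model of Section~\ref{sec:cpi} may be much larger than a particular exterior
system requires. It can be compressed without returning to the large problem. Let
$\tilde\G$ be any model, for instance that of Theorem~\ref{thm:cpi} with
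$\Sigma=\D_\gamma$, and let $\tilde\sigma_j$ be its singular values on $\D_\gamma$.
Lemmas~\ref{lem:lower} and~\ref{lem:trunc} hold for any curve. In particular, the
Hankel operator of $\tilde\G$ has rank at most the order of $\tilde\G$, so its SVD
is a finite-dimensional problem. Let $\hat\G_m$ be the truncation
\eqref{eq:Thetahat} of $\tilde\G$ with $\rho=\gamma$, $K=m$, and $N=0$.

\begin{theorem}\label{thm:svd}
Let $\gamma>1$, $\gap_{\D_\gamma}(\G,\tilde\G)\le\eta$, and $e_m(\gamma)+\eta<1$.
Then $\hat\G_m$ has order at most $m$, and
\[
\gap_{\D_1}(\G,\hat\G_m)\le\eta+\frac{\tau(\tilde\sigma_{m+1})}{\sqrt{\gamma^2-1}}
\le\eta+\frac{\tau(e_m(\gamma)+\eta)}{\sqrt{\gamma^2-1}}.
\]
\end{theorem}

\noindent The first bound gives a cut-off rule for $m$. The second compares the
result with \emph{all} models of the same order. For $\gamma=\sqrt2$, negligible
$\eta$, and small errors, the truncation is essentially as accurate on $\D_1$ as
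the best such model is on $\D_{\sqrt2}$.

\begin{proof}
Lemma~\ref{lem:lower} for $\tilde\G$ and the triangle inequality give
$\tilde\sigma_{m+1}\le e_m(\gamma)+\eta<1$. Apply Lemma~\ref{lem:trunc} to
$\tilde\G$, and use the triangle inequality again.
\end{proof}

\section{Passive exterior systems}\label{sec:passive}

Let $p=r$ and $\im S:=(S-S^*)/2i$. We call $S$ \emph{passive} if it is holomorphic
with $\im S\le0$ in the upper half-plane $\C_+$. This holds if $C=B^*$ and
$\im T_{22}<0$ in $\C_+$. An example is the damped vibration problem
$A-izD-z^2M$, with $A,D\ge0$ and $M>0$, after division by $z$. A disc centred at a
real frequency is moved to the origin by a real increasing affine map, which
preserves passivity. A model is passive if it is the graph of a passive rational
function. The models constructed so far need not be passive, and so they may create
growing modes outside the disc. This can be avoided without changing the leading
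term of the order.

\begin{theorem}\label{thm:passive}
For each $\gamma>1$ there is a constant $c_\gamma$ with the following property. If
$S$ is passive and meromorphic near $\D_\gamma$, and $0<\eps<1$, then there is a
passive model with error at most $\eps$ on $\D_1$ and order at most
$\nu(\gamma)+c_\gamma r\log(2r/\eps)$.
\end{theorem}

\begin{proof}
Let $\rho_k:=\gamma^{k/5}$ and $q:=\gamma^{-1/5}$. The constants in $O(\cdot)$
depend only on $\gamma$. For a matrix function $X$, write
$X^\sharp(z):=X(\bar z)^*$.

\emph{Step 1: a small random loss.} Let $t:=\eps/6$ and $G:=t(2iI+V)$, where the
entries of $V$ are independent and uniform on $\D_{1/r}$. Then $\|G\|\le\eps/2$ and
$\im G\ge tI$. In this proof, put
\[
X:=(S-G)^{-1}=F_u(F_f-GF_u)^{-1}.
\]
In $\C_+$ we have $\im X\ge0$ and $\|X\|\le1/t$, so all poles of $X$ in $\D_\gamma$
lie strictly below the real axis. The range of
$\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$ is the graph of $S-G$, and
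its gap from $\G$ is at most $\eps/2$.

Fix a point that is not a pole of $S$. By Cramer's rule, the entry $X_{ji}$ is
either zero or of the form $1/(t(c-V_{ij}))$, with $c$ independent of $V_{ij}$.
Since $\E|c-V_{ij}|^{-1}\le2r$, we get $\E\|X\|\le L:=2r^3/t$. Fix $V$ such that
$\avg{\|X\|}_{\rho_4}\le L$. In particular, $X$ has no poles on $|z|=\rho_4$.

Let $Q=F(F^*F)^{-1/2}$. We have $\|Q_f-GQ_u\|\le2$ and
$Q(Q_f-GQ_u)^{-1}=\left[\begin{smallmatrix}X\\I+GX\end{smallmatrix}\right]$. With
$g$ as in Eq.~\eqref{eq:nu}, it follows that
\[
-r\log(1+2\|X\|)\le\log|\det(F_f-GF_u)|-g\le r\log2.
\]
Use Eq.~\eqref{eq:jensen} between the radii $\rho_4$ and $\gamma$, and the
concavity of the logarithm. The total degree $K$ of the poles of $X$ in
$\D_{\rho_4}$ then satisfies
\begin{equation}\label{eq:Kpassive}
K\le\nu(\gamma)+5r\log(2+4L)/\log\gamma.
\end{equation}

\emph{Step 2: the low frequencies.} For $N\ge1$, let
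\[
\varphi(z):=\frac{1-(z/\rho_4)^{2N}}{1+(z/\rho_3)^{2N}},\qquad
h:=\varphi\,(X-X^\sharp),\qquad\delta:=NLq^{2N}.
\]
The filter $\varphi$ has $N$ simple poles in each open half-plane. It takes values
in $[0,1]$ on $[-\rho_4,\rho_4]$, and $\varphi-1=O(q^{2N})$ on $\D_{\rho_2}$. Let
$R$ be the sum of the principal parts of $h$ in the lower half of $\D_{\rho_4}$.
Its McMillan degree is at most $K+rN$. Since $h^\sharp=-h$, the residue theorem
gives
\begin{equation}\label{eq:E}
E(z):=\frac1{2\pi i}\oint_{|\zeta|=\rho_4}\frac{h(\zeta)}{\zeta-z}\,d\zeta
=h(z)\mathbf 1_{|z|<\rho_4}-R(z)+R^\sharp(z).
\end{equation}
For $\zeta=\rho_4e^{i\theta}$ and real $x$, we have
$|\varphi(\zeta)|\le2N|\sin\theta|/(q^{-2N}-1)$ and
$|\zeta-x|\ge\rho_4|\sin\theta|$. Hence $E=O(\delta)$ on
$\R\setminus\{\pm\rho_4\}$, and the same bound holds on $\D_{\rho_2}$. With
$\varphi_0:=\varphi\mathbf 1_{|x|<\rho_4}$, Eq.~\eqref{eq:E} shows that
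\[
\|\im R-\varphi_0\im X\|\le s/2\quad\text{on }\R,\quad\text{where }0<s=O(\delta).
\]
Both $R+isI$ and $W:=X-R+isI$ are bounded and holomorphic in $\C_+$. Their
imaginary parts are at least $sI/2$ almost everywhere on $\R$, and hence in $\C_+$.
Moreover, $\im W=(1-\varphi_0)\im X+O(\delta)$ is $O(L)$ on $\R$ and $O(\delta)$ on
$[-\rho_2,\rho_2]$.

\emph{Step 3: the high frequencies.} By the Herglotz representation,
$W=W_{\rm n}+W_{\rm f}$ in $\C_+$, where
\[
W_{\rm n}(z):=\frac1\pi\int_{-\rho_2}^{\rho_2}\frac{\im W(x)}{x-z}\,dx,\qquad
W_{\rm f}(z):=W_0+\frac1\pi\int_{|x|>\rho_2}\frac{z\,\im W(x)}{x(x-z)}\,dx,
\]
and $W_0$ is Hermitian. Let $\mathsf M$ be multiplication by $1/x$ on
$L^2(\{|x|>\rho_2\};\C^r)$, and let $\mathsf bv:=x^{-1}(\im W(x)/\pi)^{1/2}v$. Then
\[
W_{\rm f}(z)=W_0+z\mathsf b^*(I-z\mathsf M)^{-1}\mathsf b,\qquad
\|\mathsf M\|\le q^2,\qquad\|\mathsf b\|^2=O(L).
\]
Define $\hat W$ by the same formula, with $\mathsf M$ replaced by its compression
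to $\sum_{j<N}\range(\mathsf M^j\mathsf b)$. The compression is self-adjoint, so
$\im\hat W\ge0$ in $\C_+$. The McMillan degree of $\hat W$ is at most $rN$. The
first $N$ terms of the two Neumann series agree, so $\hat W-W_{\rm f}=O(\delta)$ on
$\D_1$.

\emph{Step 4: the model.} Let $\hat X:=R+isI+\hat W$. Then $\im\hat X>0$ in $\C_+$,
so $\hat X^{-1}$ is passive. Its graph is the range of
$\left[\begin{smallmatrix}\hat X\\I\end{smallmatrix}\right]$, a model of order at
most $K+2rN$.

To estimate the error, put $\Xi:=\varphi X-R-W_{\rm f}$ in $|z|<\rho_2$. This
function has no poles in $\im z\ge0$, and $\Xi=\Xi^\sharp+E$ by Eq.~\eqref{eq:E}.
Thus it is holomorphic. For $\im z>0$ we have $\Xi=(\varphi-1)X+W_{\rm n}-isI$.
These two identities give
\[
\|\Xi(z)\|=O\bigl(\delta\log(2+1/|\im z|)\bigr)\quad\text{on }|z|=\rho_1.
\]
The logarithm is integrable, so $\Xi=O(\delta)$ on $\D_1$ by Cauchy's formula.
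Since
\[
\hat X-X=(\varphi-1)X-\Xi+isI+(\hat W-W_{\rm f}),
\]
we obtain $\|(\hat X-X)v\|=O(\delta)(\|Xv\|+\|v\|)$ on $\D_1$, away from the poles.
By continuity, the gap between the model and $\G$ is at most $\eps/2+O(\delta)$ on
all of $\D_1$. This is at most $\eps$ for some $N=O(\log(2r/\eps))$, and
Eq.~\eqref{eq:Kpassive} gives the stated order.
\end{proof}

\section{Model problems}\label{sec:examples}

\subsection{Hermitian pencils}

We first check that the count of \cite{HMO} reappears in the symmetric case.

\begin{proposition}
Let $T_{22}=A-zM$ with $A=A^*$ and $M>0$, and let $C=B^*$. If the pencil has $K$
eigenvalues in $[-\gamma,\gamma]$, $\gamma>1$, then
$\nu(1)\le K+r+r\log2/(2\log\gamma)$.
\end{proposition}

\begin{proof}
Let $h_\theta:=\det(F_u\cos\theta+F_f\sin\theta)$. For $\cos\theta\ne0$ we have
$\chi h_\theta=\cos^r\theta\,\det(T_{22}-BB^*\tan\theta)$. By interlacing,
$h_\theta$ has at most $K+r$ zeros in $\D_\gamma$. For $z\in\C_+$, the matrix
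$\Phi:=(I-iS)(I+iS)^{-1}$ is a contraction, and
\begin{align*}
I\cos\theta+S\sin\theta&=\tfrac12e^{-i\theta}(I+e^{2i\theta}\Phi)(I+iS),\\
I+S^*S&=\tfrac12(I+iS)^*(I+\Phi^*\Phi)(I+iS).
\end{align*}
The mean of $\log|\det(I+e^{2i\theta}\Phi)|$ over $\theta$ is zero. Therefore
\[
g-\frac1\pi\int_0^\pi\log|h_\theta|\,d\theta
=\tfrac r2\log2+\tfrac12\log\det(I+\Phi^*\Phi)\in[\tfrac r2\log2,\ r\log2].
\]
The same holds in the lower half-plane, with $-i$ in place of $i$.
Eq.~\eqref{eq:jensen} now gives
$\nu(1)\log\gamma\le\avg g_\gamma-\avg g_1\le(K+r)\log\gamma+\frac r2\log2$.
\end{proof}

\subsection{Convection and diffusion}

\begin{proposition}\label{prop:coercive}
Let $T_{22}=A-zM$ with $\re A:=(A+A^*)/2>0$ and $M>0$, and let $C=B^*$. If $\mu_j$
are the eigenvalues of the pencil $(\re A,M)$, then
$\nu(\rho)\le e\rho^2\sum_j\mu_j^{-2}$.
\end{proposition}

\noindent The bound involves neither $B$ nor the skew-Hermitian part of $A$.

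\begin{proof}
After a congruence, $\re A=I$ and $\|M\|_F^2=\sum_j\mu_j^{-2}$. Let
\[
\mathcal H(z):=\begin{bmatrix}T_{22}(z)&-BB^*\\BB^*&T_{22}(z)^*\end{bmatrix},
\quad\text{so that}\quad\det\mathcal H=|\det T_{22}|^2\det(I+S^*S).
\]
Thus $h:=\frac12\log\det\mathcal H=g+\log|\chi|$ is subharmonic with
$\frac1{2\pi}\nabla^2h\ge\nu$. Since $\re\mathcal H(0)=I$, we have
$\|\mathcal H(0)^{-1}\|\le1$. Write $\mathcal H(z)=\mathcal H(0)(I-J(z))$, where
$J(z):=\mathcal H(0)^{-1}\operatorname{diag}(zM,\bar zM)$. The inequality
$\log x\le x-1$, applied to the eigenvalues of $(I-J)^*(I-J)$, gives
\[
\log|\det(I-J)|\le-\re\tr J+\tfrac12\|J\|_F^2.
\]
The trace has mean zero on each circle about the origin. Hence, for
$t=\sqrt e\,\rho$,
\[
\tfrac12\nu(\rho)\le\avg h_t-\avg h_\rho\le\avg h_t-h(0)
\le\tfrac12t^2\|M\|_F^2.\qedhere
\]
\end{proof}

Consider a conforming finite element discretisation of
$-\nabla\cdot(\kappa\nabla u)+b\cdot\nabla u=zu$. Assume that $\kappa\ge\kappa_0>0$
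is bounded and that $b$ is real, bounded, and divergence free. Let the exterior
unknowns belong to the basis functions in $H^1_0(\Omega_2)$, where
$\Omega_2\subset\R^d$ is bounded and $d\le3$. Let $C=B^*$ select those that are
coupled to the interior. The convection term is skew, so the min-max principle and
the Li--Yau inequality \cite{LY} give $\mu_j\ge c_d\kappa_0(j/|\Omega_2|)^{2/d}$.
Proposition~\ref{prop:coercive}, applied on the disc with centre $-\Lambda$ and
radius $3\Lambda$, yields
\[
\nu(2\Lambda)\le9e\Lambda^2\sum_j(\Lambda+\mu_j)^{-2}\le C_dK_\Lambda
\quad\text{where}\quad K_\Lambda:=|\Omega_2|(\Lambda/\kappa_0)^{d/2}.
\]
By Theorem~\ref{thm:main} with $\gamma=2$, error $\eps$ on $|z|\le\Lambda$ is
achieved with order at most
\[
C_d'\min\bigl\{K_\Lambda+r\log(2/\eps),\ K_\Lambda\eps^{-2}\bigr\}.
\]
The constant depends only on $d$. The Weyl term of the symmetric problem thus
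suffices for convection of any strength, and the second bound is independent of the
mesh.

\subsection{A delay line}\label{sec:sharp}

Let $T_{22}=I-zJ$, where $J$ is the nilpotent block shift with $N+1$ blocks of size
$r$. Feeding the first block and reading a multiple of the last one gives
$S(z)=tz^NI_r$ with any $t>0$. This exterior system has no eigenvalues, since
$\det T_{22}=1$. Put $s:=t\rho^N$. In the rescaled variable on $\D_\rho$,
\[
\Theta=\frac1{\sqrt{1+s^2}}\begin{bmatrix}I\\sz^NI\end{bmatrix},\qquad
\sigma_1(\rho)=\dots=\sigma_{rN}(\rho)=\frac s{\sqrt{1+s^2}},\qquad
\nu(\rho)=\frac{rNs^2}{1+s^2}.
\]
By Lemma~\ref{lem:lower}, $m(\eps)=rN$ whenever $\eps<t/\sqrt{1+t^2}$. This has
three consequences.
\begin{enumerate}
\item For $t=r=1$ we get $m(1/2)=N$. Hence $m(\eps)$ has no bound in terms of $r$,
$\eps$, and the eigenvalues of $T_{22}$.
\item Let $\eps\to0$, $t=2\eps$, and
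$N=\lfloor\log_\gamma(1/(\eps\log(1/\eps)))\rfloor$. Then $\nu(\gamma)=o(r)$ and
$m(\eps)\sim r\log(1/\eps)/\log\gamma$. Hence the coefficient of the logarithm in
Eq.~\eqref{eq:up1} is optimal.
\item For $\eps\le1/2$, $t=2\eps$, and $N=1$ we get
$m(\eps)=r\ge\nu(\gamma)/(4\gamma^2\eps^2)$. Hence the power of $\eps$ in
Eq.~\eqref{eq:up2} is optimal.
\end{enumerate}

\section{Conclusions}

The size of a reusable exterior model on a disc is governed by the mean number of
eigenvalues under a random interface condition. Up to a change of radius and a term
$O(r\log(2/\eps))$, this number is both sufficient and necessary, whatever the
departure from normality. Pole removal followed by interpolation remains effective
in this generality once the poles are taken from a random version of the problem.
Several uncoupled subdomains can be condensed independently, because for direct
sums the counts add and the error is the largest individual error.

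Some limitations should be noted. The error is a backward error at the interface, so
the forward error still depends on the conditioning of each version, and the models
do not give the one-sided bounds of a Ritz method. The lower bound refers to the
family of all interior systems, and a restricted family may admit smaller models.
Exact arithmetic is assumed throughout. The effect of rounding errors on the pole
removal and on the spectral factorisation has not been analysed, and no numerical
experiments are reported.

\begin{thebibliography}{99}\small

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava,
\emph{Pseudospectral shattering, the sign function, and diagonalization in nearly
matrix multiplication time}, arXiv:1912.08805.

\bibitem{BL} J.~K.~Bennighof and R.~B.~Lehoucq, \emph{An automated multilevel
substructuring method for eigenspace computation in linear elastodynamics}, SIAM
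J.~Sci. Comput., 25 (2004).

\bibitem{BS} A.~B\"ottcher and B.~Silbermann, \emph{Analysis of Toeplitz
Operators}, 2nd ed., Springer, 2006.

\bibitem{Bourquin} F.~Bourquin, \emph{Component mode synthesis and eigenvalues of
second order operators: discretization and algorithm}, RAIRO Mod\'el. Math. Anal.
Num\'er., 26 (1992).

\bibitem{CG} K.~Clancey and I.~Gohberg, \emph{Factorization of Matrix Functions and
Singular Integral Operators}, Birkh\"auser, 1981.

\bibitem{CB} R.~R.~Craig and M.~C.~C.~Bampton, \emph{Coupling of substructures for
dynamic analyses}, AIAA J., 6 (1968).

\bibitem{Davies} E.~B.~Davies, \emph{Approximate diagonalization}, SIAM J.~Matrix
Anal. Appl., 29 (2007).

\bibitem{EK} A.~Edelman and E.~Kostlan, \emph{How many zeros of a random polynomial
are real?}, Bull. Amer. Math. Soc., 32 (1995).

\bibitem{Forney} G.~D.~Forney, \emph{Minimal bases of rational vector spaces, with
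applications to multivariable linear systems}, SIAM J.~Control, 13 (1975).

\bibitem{Forrester} P.~J.~Forrester, \emph{Log-Gases and Random Matrices},
Princeton University Press, 2010.

\bibitem{Freund} M.~Freund, \emph{The degree of rational approximation to
meromorphic functions}, Z.~Anal. Anwend., 7 (1988).

\bibitem{GS} T.~T.~Georgiou and M.~C.~Smith, \emph{Upper and lower bounds for
approximation in the gap metric}, IEEE Trans. Automat. Control, 38 (1993).

\bibitem{GO} C.~Guiver and M.~R.~Opmeer, \emph{Error bounds in the gap metric for
dissipative balanced approximations}, Linear Algebra Appl., 439 (2013).

\bibitem{GT} S.~G\"uttel and F.~Tisseur, \emph{The nonlinear eigenvalue problem},
Acta Numer., 26 (2017).

\bibitem{HMO} A.~Hannukainen, J.~Malinen, and A.~Ojalammi, \emph{Efficient solution
of symmetric eigenvalue problems from families of coupled systems},
arXiv:1806.07235.

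\bibitem{HMO2} A.~Hannukainen, J.~Malinen, and A.~Ojalammi, \emph{Distributed
solution of Laplacian eigenvalue problems}, arXiv:2006.10427.

\bibitem{Hanzon} B.~Hanzon, \emph{The area enclosed by the (oriented) Nyquist
diagram and the Hilbert--Schmidt--Hankel norm of a linear system}, IEEE Trans.
Automat. Control, 37 (1992).

\bibitem{Kailath} T.~Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{KXH} V.~Kalantzis, Y.~Xi, and L.~Horesh, \emph{Fast randomized
non-Hermitian eigensolvers based on rational filtering and matrix partitioning},
arXiv:2103.05128.

\bibitem{LY} P.~Li and S.-T.~Yau, \emph{On the Schr\"odinger equation and the
eigenvalue problem}, Comm. Math. Phys., 88 (1983).

\bibitem{MH} C.~Martin and R.~Hermann, \emph{Applications of algebraic geometry to
systems theory: the McMillan degree and Kronecker indices of transfer functions as
topological and holomorphic system invariants}, SIAM J.~Control Optim., 16 (1978).

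\bibitem{Meyer} D.~G.~Meyer, \emph{Fractional balanced reduction: model reduction
via fractional representation}, IEEE Trans. Automat. Control, 35 (1990).

\bibitem{QD} L.~Qiu and E.~J.~Davison, \emph{Pointwise gap metrics on transfer
matrices}, IEEE Trans. Automat. Control, 37 (1992).

\bibitem{Vinnicombe} G.~Vinnicombe, \emph{Uncertainty and Feedback: $H_\infty$
Loop-Shaping and the $\nu$-Gap Metric}, Imperial College Press, 2001.

\end{thebibliography}
\end{document}
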